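# Bayesian Persuasion in Randomly Arranged Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential trials of Su, Subramanian and Schoenebeck, a sender designs some of the experiments in a binary tree and the others are determined for her. We ask what share of the experiments she must control for persuasion to survive a long trial. The state is binary, each node is sender-designed independently with probability $\rho$, and the sender sees the arrangement. All other nodes run one fixed test, with pass probabilities $0<q_2<q_1<1$ in the two states.

The threshold is $\rho=1/2$. Below it, her expected gain over full disclosure is exponentially small in the number $N$ of phases. Above it, she almost surely obtains exactly the classical persuasion payoff once the prior is low enough and the trial long enough. Our main result is that at the threshold her expected gain is $(\log N)^{-\gamma+o(1)}$, where
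$$\gamma=\min\{C+H,\ C/(1-H)\}.$$
Here $C$ is the Chernoff information of the test, and $H$ is the entropy of the pass frequency that favors neither state. Unless a pass probability equals $1/2$, we determine the gain up to constant factors, both at and just above the threshold. As a consequence, garbling the test can reduce the receiver's error by an unbounded factor.

## 1 Introduction

In Bayesian persuasion [10], a sender commits to an experiment and a receiver acts on its outcome. The sender gains by leaving the receiver just uncertain enough. Evidence that she does not control works against this, and enough of it reveals the state.

Su, Subramanian and Schoenebeck [13] introduced a model in which the two kinds of evidence are interleaved. A trial is a binary tree of experiments, some designed by the sender and some *determined* exogenously. Each outcome selects the next experiment, so the sender influences both what the receiver believes and which tests she will face. We ask how much this is worth when the determined experiments are placed at random.

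**Example 1 (Motivating example – Certification with spot checks).** A manufacturer seeks approval through a long branching protocol. The agency cannot prescribe every step. It samples steps at random, requires its standard test at those steps, and publishes the protocol. The manufacturer designs the remaining steps. What share must the agency prescribe, and what makes a good standard test?

A typical path in this example contains linearly many standard tests, which suggests that any positive share suffices. However, the manufacturer can steer toward lightly tested parts of the protocol. She cannot simply pick the best path, because each test on the way may send her down the other branch.

The closest work is [13], which gives a dynamic program for a given arrangement and a sufficient condition for equivalence with classical persuasion. Ni, Shen and Tang [11] study long sequences of experiments chosen from a restricted set. Neither considers random arrangements. Games on random trees go back at least to Pearl [12]; see [1,8] for recent models. The nearest probabilistic result is due to Bramson [5]. In our terms, at $\rho=1/2$ the least tested path contains about $\log_2\log N$ tests. Together with Chernoff's bound [7], this leads to an upper bound on the gain with exponent $C$, which turns out never to be the true exponent. Trees with a random operation at each node are analyzed in [2,6,9]. Each operation there is at least the maximum or at most the minimum of its arguments, which excludes the averaging performed by a determined experiment.

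**Contributions:** For binary states and one fixed noisy test placed independently at random, we prove the following.

1. Persuasion survives long trials exactly when the sender designs more than half of the experiments (Theorems 1 and 2).
2. At and just above the threshold, we find the exponent of the sender's gain and of the receiver's error. Unless a pass probability is $1/2$, we find their exact order (Theorem 2).
3. At the threshold, every test whose strictly likelier outcome is the same in both states has a garbling that is better for the receiver by a factor tending to infinity with $N$ (Corollary 1).

## 2 Problem Formulation

We keep the agents of [13]. The state is $\theta_1$ with probability $p\in(0,1)$ and $\theta_2$ otherwise. The receiver sees all outcomes and takes action $\phi_1$ exactly when his posterior on $\theta_1$ is at least $1/2$. The sender maximizes the probability of $\phi_1$. Full disclosure gives her $p$, and classical persuasion gives her $\min\{2p,1\}$.

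### 2.1 Model of randomly arranged trials

Every node $v$ of the infinite binary tree has a pass child $vP$, a fail child $vF$, and an independent uniform label $U_v\in[0,1]$. Given $\rho\in(0,1)$, the node is *designed* if $U_v\le\rho$ and *determined* otherwise. The $N$-phase trial runs the nodes at depths $0,\dots,N-1$, and its leaves have depth $N$.

Every determined node runs the test $E=(q_1,q_2)$, which passes with probability $q_i$ in state $\theta_i$. Throughout, $0<q_2<q_1<1$. After seeing the arrangement, the sender publicly commits to a pair of pass probabilities at each designed node.

Let $a_\ell$ and $b_\ell$ be the joint probabilities of leaf $\ell$ with $\theta_1$ and with $\theta_2$. The sender's payoff minus $p$ equals
$$\sum_{\ell:\,a_\ell\ge b_\ell}b_\ell-\sum_{\ell:\,a_\ell<b_\ell}a_\ell. \tag{1}$$
Her *gain* $G_N$ is the maximum of (1) over her strategies. The receiver's action fails to match the state with probability $\sum_\ell\min(a_\ell,b_\ell)$. Let $B_N$ be the maximum of this *error* over her strategies. Under any sender-optimal strategy, the error lies between $|G_N|$ and $B_N$.

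### 2.2 Routes and records

The *record* of a node is the word in $\{P,F\}^*$ listing the outcomes of the determined experiments above it. For a word $\omega$ with $k$ letters and $j$ passes, put
$$Q_i(\omega)=q_i^j(1-q_i)^{k-j},\qquad m(\omega)=\min\{Q_1(\omega),Q_2(\omega)\}.$$
Since $m\le\sqrt{Q_1Q_2}$,
$$\sum_{|\omega|=k}m(\omega)\le\beta^k,\qquad \beta=\sqrt{q_1q_2}+\sqrt{(1-q_1)(1-q_2)}<1. \tag{2}$$

**Definition 1.** A *route* $\sigma$ selects one child of each designed node. We write $W(\sigma)$ for the set of records of the leaves consistent with $\sigma$.

These leaves have distinct records, because any two of them separate at a determined node. The sender can follow a route by using the trivial experiments $(1,1)$ and $(0,0)$.

**Lemma 1.** *For every arrangement,*
$$B_N\le\max_\sigma\sum_{\omega\in W(\sigma)}m(\omega).$$
*Moreover, suppose a node $v$ at depth $N-i$, with $i\ge1$, is reached with joint probabilities $(a,b)$. The sender has the following options below $v$.*

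1. *(Revealing) She can make the leaves below $v$ contribute at least $-(a+b)\beta^i$ to (1). In particular, $G_N\ge-\beta^N$.*
2. *(Pooling) If a downward path of $i$ designed nodes starts at $v$, she can make them contribute $\min(a,b)$.*

Full proofs of the lemmas and theorems are in the Appendix.

## 3 Trials Away from the Threshold

We begin with the two simpler regimes.

**Theorem 1.**

1. *If $\rho<1/2$, then $\mathbb E B_N\le Ke^{-cN}$ for some $K,c>0$ depending only on $\rho$ and $E$.*
2. *If $\rho>1/2$, then for almost every arrangement there are $N^*$ and $p^*>0$ such that the optimal payoff is exactly $2p$ for all $N\ge N^*$ and $p\le p^*$. Moreover, $\inf_{N\ge N^*}G_N>0$ at every prior.*

The first part holds because, with high probability, every path contains linearly many tests. For the second, we show that the sender can reach an infinite designed path after boundedly many tests, whatever their outcomes.

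The sufficient condition of [13, Lemma 7] gives the classical payoff at every prior, but it forbids two non-trivial determined siblings. It therefore fails almost surely in long random trials. Theorem 1 shows that its conclusion persists at low priors whenever $\rho>1/2$.

## 4 Trials at the Threshold

In this section,
$$\rho=\tfrac12+\delta\quad\text{with }\delta\ge0,\qquad L=\ln\frac1{\delta+1/N}.$$
Thus $L=\ln N$ at the threshold, and $L=\ln(1/\delta)+O(1)$ when $N\ge1/\delta$. We always have $N\ge e^L$.

### 4.1 The persuasion exponent

Let $D(x\|y)$ be the binary relative entropy in bits. There is a unique $\mu\in(q_2,q_1)$ with $D(\mu\|q_1)=D(\mu\|q_2)$. A record with pass frequency $\mu$ is equally likely in the two states. The common value $C=D(\mu\|q_i)$ is the Chernoff information of $E$. Let $H=1-D(\mu\|\frac12)$ be the entropy of $\mu$.

**Definition 2.** The *persuasion exponent* of $E$ is $\gamma=\min\{C+H,\ C/(1-H)\}$, with $C/0=\infty$. The test is *two-sided* if $q_2<\frac12<q_1$, *borderline* if $\frac12\in\{q_1,q_2\}$, and *one-sided* otherwise.

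**Lemma 2.** *A two-sided test has $\gamma=C+H>1$. A borderline test has $\gamma=C+H=1$. A one-sided test has $\gamma=C/(1-H)<1$.*

For example, $E=(q,1-q)$ has $\gamma=-\frac12\log_2(q(1-q))$. Define
$$\Psi(L)=\begin{cases}L^{-\gamma}&\text{if }\gamma\ge1,\\ L^{-\gamma}(\ln L)^{-(1-\gamma)/2}&\text{if }\gamma<1.\end{cases}$$

**Theorem 2.** *Fix $p$, $E$ and $\eta\in(0,1)$. There are $c,K,L_0>0$ such that the following hold for all $\delta\ge0$ and $N$ with $L\ge L_0$.*

1. *$\mathbb P\big(G_N\ge c\,\Psi(L)\big)\ge1-\eta$.*
2. *If $E$ is not borderline, then $\mathbb E B_N\le K\,\Psi(L)$. If $E$ is borderline, then $\mathbb E B_N\le K\,\Psi(L)(\ln L)^3$.*

Recall that $-\beta^N\le G_N\le B_N$. For a non-borderline test, the sender's gain and the receiver's error under optimal play therefore have order $\Psi(L)$, both in expectation and in probability. For a borderline test we obtain the exponent but leave the logarithmic factor open.

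Just above the threshold, the expected gain in long trials is $(\ln(1/\delta))^{-\gamma+o(1)}$. It vanishes as $\delta\downarrow0$, but more slowly than every positive power of $\delta$.

### 4.2 Records the sender can secure

The sender wants to pool after ambiguous records, and pooling requires a long designed path. Let $S\subseteq\{P,F\}^k$ be a set of target records. For $|\omega|\le k$, let $s_\omega$ count the words of $S$ with prefix $\omega$, and put
$$\pi_\omega=2^{|\omega|-k}s_\omega .$$
Then $\pi_\omega=(\pi_{\omega P}+\pi_{\omega F})/2$ for $|\omega|<k$, and $\pi_\emptyset=|S|2^{-k}$ is the Kraft sum of $S$.

**Lemma 3.** *Let $L$ be sufficiently large and $1\le k\le L$. Suppose all words of $S$ have the same number of passes. With probability at least $1-k/N-(L+1)\pi_\emptyset$,*
$$G_N\ge\min(p,1-p)\sum_{\omega\in S}m(\omega)-\beta^{N/2}.$$

For intuition, call the negative logarithm of a pattern's probability its price. A long designed path has price about $L$. At a determined node, the prices of the patterns required on the two branches add. A critical cluster of designed nodes offers so many alternatives that it halves the price; this is also the mechanism behind Bramson's result [5]. Securing $S$ thus costs about $L|S|2^{-k}$, so the sender can afford a Kraft sum of order $1/L$.

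The two terms in $\gamma$ are two ways to spend this budget. She can secure a single record of frequency $\mu$, with $2^k\approx L$, and gain about $2^{-(C+H)k}$. Or she can secure all records of that frequency, with $2^{(1-H)k}\approx L$, and gain about $2^{-Ck}$.

### 4.3 Constraints given by the determined experiments

The upper bound must allow the sender to choose her targets after seeing the tree. Let $Z(S)=\max_\sigma|W(\sigma)\cap S|$.

**Lemma 4.** *Let $L$ be sufficiently large, $\Lambda=L/5$, $0\le k\le L$ and $S\subseteq\{P,F\}^k$.*

1. *For every $\alpha>1$, we have $\mathbb E Z(S)\le K_\alpha(2^k/\Lambda)^\alpha$, where $K_\alpha$ depends only on $\alpha$.*
2. *$\displaystyle \mathbb E Z(S)\le\frac{2^k}{\Lambda}\Big(2+\sum_{|\omega|<k}2^{-|\omega|}\ln(1+\Lambda\pi_\omega)\Big)$.*

The proof propagates explicit tail bounds up the tree, a method used for other recursions in [2,6]. The halving that lowers prices also discounts the sender's freedom of choice: a choice made after $i$ tests counts with weight $2^{-i}$. Part 1 gives the sharp bound for two-sided tests, and part 2 gives it for one-sided tests.

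### 4.4 Comparison with the classical ranking of experiments

A garbling of a test is less informative in Blackwell's sense [4]. In a trial it can nevertheless protect the receiver much better.

**Corollary 1.** *Let $\rho=1/2$, fix $p$, and let $E$ be one-sided. There is a garbling $E'$ of $E$ such that, under optimal play, the ratio of the receiver's expected error with $E'$ to that with $E$ tends to $0$ as $N\to\infty$.*

Indeed, if $q_2>1/2$, keep each pass with probability $1/(q_1+q_2)$ and report a fail otherwise. The resulting test is two-sided, so Lemma 2 and Theorem 2 apply. If $q_1<1/2$, exchange passes and fails. For instance, $(0.9,0.6)$ has $\gamma\approx0.43$, while its garbling $(0.6,0.4)$ has $\gamma\approx1.03$.

Better exogenous information is already known to help the sender in some models [3]. The cause here is specific to trials, where a test also selects the next experiment. A one-sided test usually moves the trial in the same direction in both states, so the sender can plan around it.

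## Appendix

### A. Preliminaries and proof of Lemma 1

An *exit* of $v$ is a determined node $x$ in its subtree such that all nodes on the path from $v$ to $x$, other than $x$, are designed. A determined node is its own only exit.

Let $\tau_n$ be the probability that a downward path of $n$ designed nodes starts at a given node. Then $\tau_0=1$ and $\tau_{n+1}=\rho(2\tau_n-\tau_n^2)$. For $\rho=\frac12+\delta$ with $\delta\ge0$, this sequence decreases to $\tau_\infty=2\delta/\rho$, the probability of an infinite designed path. We have
$$\max\Big\{2\delta,\frac1{n+1}\Big\}\le\tau_n\le4\delta+\frac2{n+2}. \tag{3}$$
For the lower bound, $\tau_n$ increases with $\rho$, and $1/\tau_{n+1}\le1/\tau_n+1$ at $\rho=\frac12$. For the upper bound, $e_n=\tau_n-\tau_\infty$ satisfies $e_{n+1}=e_n(1-\rho\tau_n)\le e_n(1-e_n/2)$, so $1/e_{n+1}\ge1/e_n+\frac12$.

*Proof of Lemma 1.* Let leaf $\ell$ have record $\omega$, and let $r_i$ be the product of the sender's branch probabilities along its path in state $\theta_i$. Then $a_\ell=pr_1Q_1(\omega)$ and $b_\ell=(1-p)r_2Q_2(\omega)$, so
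$$\min(a_\ell,b_\ell)\le\big(pr_1+(1-p)r_2\big)m(\omega).$$
Draw a state from the prior. Then draw a route by choosing independently at each designed node with that state's probabilities. This route is consistent with $\ell$ with probability $pr_1+(1-p)r_2$. Hence the error is at most the mean of $\sum_{\omega\in W(\sigma)}m(\omega)$, which proves the bound on $B_N$.

To reveal, use $(1,0)$ at every designed node in the subtree of $v$. Then $\min(a_\ell,b_\ell)=0$ unless all $i$ experiments from $v$ to $\ell$ are determined. By (2), those leaves have total error at most $(a+b)\beta^i$.

To pool, continue from $v$ along the designed path with probability $1$ in state $\theta_1$ and $\min(1,a/b)$ in state $\theta_2$. Follow the rest of the path by trivial experiments. One leaf receives $(a,\min(a,b))$, and every other leaf below $v$ has $a_\ell=0$. ∎

### B. Proof of Theorem 1

*Part 1.* Choose $t\in(0,1)$ and then $\alpha>0$ so that $\xi=t^{-\alpha}(2\rho+2(1-\rho)t)<1$. The record length of a given leaf is $\mathrm{Bin}(N,1-\rho)$. By Markov's inequality and a union bound, the probability that some leaf has record length at most $\alpha N$ is at most $\xi^N$. If no leaf does, Lemma 1 and (2) give $B_N\le\beta^{\alpha N}/(1-\beta)$. Since $B_N\le1$ always, the claim follows.

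*Part 2.* Call a node *$0$-safe* if an infinite designed path starts there. Call it *$(k+1)$-safe* if it is $0$-safe or has an exit whose two children are $k$-safe. These events increase with $k$. Their probabilities satisfy $w_0=\tau_\infty>0$ and
$$w_{k+1}=\rho(2w_{k+1}-w_{k+1}^2)+(1-\rho)w_k^2 .$$
The limit $w$ satisfies $(2\rho-1)w(1-w)=0$, so $w=1$. Thus the root is almost surely $k$-safe for some finite $k$.

The sender steers to the witnessing exits until she reaches a $0$-safe node, where she pools. There are at most $2^k$ pooling nodes; let $N^*$ exceed their depths. Their records have length at most $k$ and satisfy $\sum_\omega Q_1(\omega)=1$. For $N\ge N^*$,
$$G_N\ge\sum_\omega\min\{pQ_1(\omega),(1-p)Q_2(\omega)\}>0 .$$
If $p/(1-p)\le(q_2/q_1)^k$, this sum equals $p$. No strategy gains more, since the first sum in (1) is at most $\sum_\ell a_\ell=p$. ∎

### C. Proof of Lemma 2

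Put $X=C+H$ and $X_i(x)=-x\log_2q_i-(1-x)\log_2(1-q_i)$. Then $X=X_1(\mu)=X_2(\mu)$.

For a two-sided test, $X_1$ decreases, $X_2$ increases, and both exceed $1$ at $x=\frac12$. Hence $X>1$. For a borderline test, one $X_i$ is identically $1$. If $q_2>\frac12$, then $X_2$ decreases, so $X<X_2(q_2)<1$. The case $q_1<\frac12$ is symmetric.

The identity $C-X(1-H)=H(X-1)$ now shows which term attains the minimum in Definition 2. ∎

### D. Proof of Lemma 3

Call $v$ *steering* if $U_v\le\frac12$ and *testing* otherwise. Steering nodes are designed. A testing node either is determined or can be made to run $E$.

Let $t=\lfloor N/(2k)\rfloor$. We define when $v$ is *$\omega$-good* by downward induction on $|\omega|\le k$.

- If $\pi_\omega=0$, every node is $\omega$-good.
- If $\omega\in S$, then $v$ is $\omega$-good if a downward path of $N$ designed nodes starts at $v$ in the infinite tree.
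- Otherwise, $v$ is $\omega$-good if some testing node $x$ is reached from $v$ through fewer than $t$ nodes, all steering, and $xP$ is $\omega P$-good and $xF$ is $\omega F$-good. We allow $x=v$.

Goodness depends only on the subtree of $v$. Let $u_\omega$ be its probability. We claim that
$$u_\omega\ge(1-1/N)^{k-|\omega|}\,\tau_N^{\pi_\omega}. \tag{4}$$
This is immediate in the first two cases. In the third, put $d=u_{\omega P}u_{\omega F}$. Then $u_\omega=z_t$, where $z_0=0$ and $z_{i+1}=\frac12(2z_i-z_i^2)+\frac12d$. The identity
$$\sqrt d-z_{i+1}=(\sqrt d-z_i)\Big(1-\frac{\sqrt d+z_i}2\Big)$$
gives $0\le z_i\le\sqrt d$ and $z_t\ge\sqrt d\,(1-e^{-t\sqrt d/2})$.

No two words of $S$ differ only in their last letter, so $\pi_\omega\le\frac12$. By induction, (3), and $k\le\ln N$,
$$\sqrt d\ge(1-1/N)^{k-|\omega|-1}\tau_N^{\pi_\omega}\ge\frac1{2\sqrt{N+1}}.$$
For large $L$, and hence large $N$, this gives $e^{-t\sqrt d/2}\le1/N$, which proves (4).

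By (3), $\tau_N\ge\frac25(\delta+1/N)\ge e^{-L-1}$. So the root is $\emptyset$-good with probability at least $1-k/N-(L+1)\pi_\emptyset$.

On that event, the sender steers to the witnessing testing nodes and has each run $E$. She stops when the word $\omega$ of their outcomes lies in $S$ or has $\pi_\omega=0$. This happens by depth $kt\le N/2$, at a node reached with probabilities $(pQ_1(\omega),(1-p)Q_2(\omega))$. If $\omega\in S$, she pools and gains at least $\min(p,1-p)m(\omega)$. At the other stopping nodes she reveals, losing at most $\beta^{N/2}$ in total. ∎

### E. Proof of Lemma 4

**A recursion that dominates $Z(S)$.** Let $n=\lfloor\sqrt N\rfloor$. Call a node *open* if a downward path of $n$ designed nodes starts there. For large $L$, we have $k+1\le n$ and, by (3),
$$2\tau_n\le12e^{-L/2}\le e^{-2\Lambda}.$$
On the infinite tree, define for $|\omega|\le k$
$$Z_\omega(v)=\begin{cases}s_\omega&\text{if $v$ is open},\\ 0&\text{if $v$ is not open and }|\omega|=k,\\ \max_{x\text{ exit of }v}\big[Z_{\omega P}(xP)+Z_{\omega F}(xF)\big]&\text{otherwise.}\end{cases}$$
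Then $0\le Z_\omega(v)\le s_\omega$. The law of $Z_\omega(v)$ does not depend on $v$, so we often omit $v$.

We claim that $Z(S)\le Z_\emptyset(\text{root})$. Fix a route $\sigma$, and let $v_\omega$ be its first node with record $\omega$, when one exists. The path to a leaf with a record of length $k$ has $k$ determined nodes and $k+1$ possibly empty runs of designed nodes. Since $N\ge(k+1)n$, some run has at least $n$ nodes. Hence every word of $W(\sigma)\cap S$ has a prefix $\omega$ with $v_\omega$ open.

Now suppose that $v_{\omega'}$ is not open for any proper prefix $\omega'$ of $\omega$. We show by downward induction that at most $Z_\omega(v_\omega)$ words of $W(\sigma)\cap S$ extend $\omega$. In the first case of the definition this is trivial. In the second it follows from the previous paragraph. In the third, the leaves of all such words lie below the one exit of $v_\omega$ that $\sigma$ selects, and the induction hypothesis applies to its children. This proves the claim.

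**A square-root inequality.** For $|\omega|<k$ and $y>0$, let $d=\mathbb P(Z_{\omega P}+Z_{\omega F}\ge y)$, with independent summands. Let $h$ be the probability that some exit $x$ of $v$ has $Z_{\omega P}(xP)+Z_{\omega F}(xF)\ge y$. Conditioning on the type of $v$ gives
$$h=\rho(2h-h^2)+(1-\rho)d .$$
Thus $h(h-\tau_\infty)=\frac{1-\rho}{\rho}d\le d$, and so $h\le\tau_\infty+\sqrt d$. Adding the probability that $v$ is open, we get
$$\mathbb P(Z_\omega\ge y)\le e^{-2\Lambda}+\sqrt{\mathbb P(Z_{\omega P}+Z_{\omega F}\ge y)}. \tag{5}$$
For $|\omega|=k$ we have $\mathbb P(Z_\omega>0)\le e^{-2\Lambda}$. This supplies the base case of both inductions below.

**Part 1.** Put $\nu=1-1/\alpha$. Choose $M$ such that $M(1-2^{-\nu})y^\nu\ge\ln(1+\sqrt{y+1})$ for all $y\ge1$. We show by induction on $i=k-|\omega|$ that, for all integers $y\ge0$,
$$\mathbb P(Z_\omega\ge y)\le\exp(My^\nu-\Lambda y2^{-i}). \tag{6}$$
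Only $1\le y\le2^i$ needs checking. If $Z_{\omega P}+Z_{\omega F}\ge y$, then $Z_{\omega P}\ge a$ and $Z_{\omega F}\ge y-a$ for some $a\in\{0,\dots,y\}$. Also $a^\nu+(y-a)^\nu\le2^{1-\nu}y^\nu$. So the right side of (5) is at most
$$(1+\sqrt{y+1})\exp(2^{-\nu}My^\nu-\Lambda y2^{-i}),$$
which proves (6).

Let $z=2^k/\Lambda$. For $y\ge(2Mz)^\alpha$, the bound (6) at the root is at most $e^{-y/(2z)}$. Therefore
$$\mathbb E Z_\emptyset\le(2Mz)^\alpha+\frac1{e^{1/(2z)}-1}\le K_\alpha z^\alpha .$$

**Part 2.** Put $Y_\omega=\Lambda2^{|\omega|-k}Z_\omega\in[0,\Lambda\pi_\omega]$. Define $\kappa_\omega=0$ for $|\omega|=k$, and otherwise
$$\kappa_\omega=\tfrac12(\kappa_{\omega P}+\kappa_{\omega F})+\tfrac12\ln(1+\Lambda\pi_\omega)+e^{-\Lambda}.$$
We show by downward induction that $\mathbb P(Y_\omega\ge y)\le e^{\kappa_\omega-y}$ for all real $y$. Only $0<y\le\Lambda$ needs checking.

By symmetry, assume $\pi_{\omega P}\le\pi_\omega$. The induction hypothesis gives
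$$\mathbb E e^{Y_{\omega P}}=1+\int_0^{\Lambda\pi_\omega}e^x\,\mathbb P(Y_{\omega P}\ge x)\,dx\le e^{\kappa_{\omega P}}(1+\Lambda\pi_\omega).$$
Conditioning on $Y_{\omega P}$, we obtain
$$\mathbb P(Y_{\omega P}+Y_{\omega F}\ge2y)\le e^{\kappa_{\omega P}+\kappa_{\omega F}-2y}(1+\Lambda\pi_\omega)=e^{2(\kappa'-y)},$$
where $\kappa'=\kappa_\omega-e^{-\Lambda}\ge0$. Since $e^{-2\Lambda}\le e^{-\Lambda}e^{\kappa'-y}$, inequality (5) gives
$$\mathbb P(Y_\omega\ge y)\le(1+e^{-\Lambda})e^{\kappa'-y}\le e^{\kappa_\omega-y}.$$
This completes the induction. Integrating the tail at the root yields
$$\mathbb E Y_\emptyset\le1+\kappa_\emptyset=1+ke^{-\Lambda}+\tfrac12\sum_{|\omega|<k}2^{-|\omega|}\ln(1+\Lambda\pi_\omega).$$
Finally, $ke^{-\Lambda}\le1$ for large $L$. ∎

### F. Proof of Theorem 2

Implicit constants may depend on $p$, $E$ and $\eta$, but not on $N$ or $\delta$. Put
$$X=C+H,\qquad\lambda_i=\log_2\frac{q_i}{1-q_i},\qquad\lambda=\log_2\frac\mu{1-\mu}.$$
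A word with $k$ letters and $\mu k+r$ passes has
$$m(\omega)=2^{-Xk+\min(\lambda_1r,\lambda_2r)}. \tag{7}$$

**Lower bound.** We apply Lemma 3 with $\pi_\emptyset\le\eta/(4L)$. For large $L$, the failure probability is then at most $\eta$, and $\beta^{N/2}=o(\Psi(L))$.

If $\gamma\ge1$, take $k=\lceil\log_2(4L/\eta)\rceil$, and let $S$ consist of one word with $\lfloor\mu k\rfloor$ passes. By (7), this word has $m(\omega)\asymp L^{-X}=\Psi(L)$.

If $\gamma<1$, let $S$ consist of all words with $k$ letters and $\lfloor\mu k\rfloor$ passes. Stirling's formula and (7) give
$$\pi_\emptyset\asymp\frac{2^{-(1-H)k}}{\sqrt k},\qquad\sum_{\omega\in S}m(\omega)\asymp\frac{2^{-Ck}}{\sqrt k}.$$
Take $k=\big\lceil\log_2(L/\sqrt{\ln L})/(1-H)\big\rceil+k_0$. A sufficiently large constant $k_0$ ensures $\pi_\emptyset\le\eta/(4L)$. The sum then has order $(L/\sqrt{\ln L})^{-\gamma}/\sqrt{\ln L}=\Psi(L)$.

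**Upper bound.** Let $k_1=\lceil(\gamma+1)\ln L/\ln(1/\beta)\rceil$. Partition each $\{P,F\}^k$ into sets $S$ in any fixed way. By Lemma 1 and (2),
$$\mathbb E B_N\le\sum_{k\le k_1}\sum_S\Big(\max_{\omega\in S}m(\omega)\Big)\mathbb E Z(S)+O(L^{-\gamma-1}). \tag{8}$$

*Two-sided tests.* Take $S=\{P,F\}^k$. Since $\lambda_2<0<\lambda_1$, equation (7) gives $m\le2^{-\gamma k}$. By Lemma 4(1), the $k$-th term of (8) is at most
$$K_\alpha\Lambda^{-\gamma}(2^k/\Lambda)^{\alpha-\gamma}.$$
Use $\alpha=\gamma+1$ when $2^k\le\Lambda$, and $\alpha=(1+\gamma)/2\in(1,\gamma)$ otherwise. Both sums are geometric, and the total is $O(\Lambda^{-\gamma})$.

*Borderline tests.* Again take $S=\{P,F\}^k$, on which $m\le2^{-k}$. By Lemma 4(2), the $k$-th term is at most $(2+k\ln(1+\Lambda))/\Lambda$. The total is $O((\ln L)^3/L)$.

*One-sided tests.* The function $m$ is symmetric in the two states. Exchanging the states and the outcomes in (8) if necessary, we may assume $\frac12<q_2<\mu<q_1$. We first show that
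$$\lambda_2<(1-\gamma)\lambda<\lambda_1. \tag{9}$$
The second inequality holds because $0<\lambda<\lambda_1$. For the first, the function $f(x)=D(x\|q_2)-\gamma D(x\|\frac12)$ is convex, and $f(q_2)<0=f(\mu)$. Hence $0<f'(\mu)=(1-\gamma)\lambda-\lambda_2$.

Partition the words by their number of passes. Let $S$ be the class with $k$ letters and $j=\mu k+r$ passes, and put
$$R_k=\frac{\Lambda\,2^{-(1-H)k}}{\sqrt{k+1}},\qquad R=R_k2^{-\lambda r}.$$
Let $Q_\mu$ denote the probability of a word under independent passes of probability $\mu$. Each word of $S$ has $Q_\mu$-probability $2^{-Hk+\lambda r}$. For $|\omega|=i\le k$,
$$s_\omega2^{-Hk+\lambda r}\le Q_\mu(\omega)\max_y\mathbb P\big(\mathrm{Bin}(k-i,\mu)=y\big)=O\Big(\frac{Q_\mu(\omega)}{\sqrt{k-i+1}}\Big).$$
Since $(i+1)(k-i+1)\ge k+1$, this gives
$$\Lambda\pi_\omega=O\big(R\sqrt{i+1}\;2^iQ_\mu(\omega)\big). \tag{10}$$

Fix $g\in(0,1)$. By strict concavity and $\mu\ne\frac12$,
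$$\sum_{|\omega|=i}2^{-i}\big(2^iQ_\mu(\omega)\big)^g=\xi^i,\qquad\text{where }\xi=\frac{(2\mu)^g+(2-2\mu)^g}2<1 .$$
Using $\ln(1+x)\le x^g/g$ and (10) in Lemma 4(2), we get $\mathbb E Z(S)=O_g\big((1+R^g)2^k/\Lambda\big)$. Also, (10) with $i=0$ gives $Z(S)\le|S|=O(R\,2^k/\Lambda)$. The first bound for $R\ge1$ and the second for $R<1$ together give
$$\mathbb E Z(S)=O_g(R^g\,2^k/\Lambda).$$
Now use (7) and $1-X=(1-\gamma)(1-H)$. The term of $S$ in (8) is
$$O_g\Big(\Lambda^{-\gamma}(k+1)^{-(1-\gamma)/2}\;R_k^{\,g-(1-\gamma)}\;2^{\min(\lambda_1r,\lambda_2r)-g\lambda r}\Big).$$

By (9), there is $\zeta>0$ such that both values $g=1-\gamma\pm\zeta$ lie in $(0,1)$ and satisfy $\lambda_2<g\lambda<\lambda_1$. For these values, the last factor decays geometrically in $|r|$, so its sum over $j$ is bounded uniformly in $k$. Use the smaller $g$ when $R_k\ge1$ and the larger otherwise. The double sum in (8) is then
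$$O\Big(\Lambda^{-\gamma}\sum_k(k+1)^{-(1-\gamma)/2}\min(R_k,1/R_k)^\zeta\Big).$$
Since $R_{k+1}/R_k\le2^{-(1-H)}<1$, we have $\sum_k\min(R_k,1/R_k)^\zeta=O(1)$. The terms with $k\ge\frac12\log_2L$ therefore contribute $O(\Psi(L))$. For smaller $k$, we have $R_k\ge L^{1/3}$ when $L$ is large, so those terms contribute $O(L^{-\gamma-\zeta/3})=o(\Psi(L))$. ∎
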